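\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[margin=1in]{geometry}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{example}[theorem]{Example}
\newtheorem{remark}[theorem]{Remark}
\newcommand{\E}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\R}{\mathbb R}
\newcommand{\cE}{\mathcal E}
\newcommand{\cN}{\mathcal N}
\newcommand{\htau}{\widehat\tau}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\dist}{dist}

\title{When Is Interpolation Benign for Inference?\\
Leave-One-Out Distances and the Treatment Coefficient}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
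We study the treatment coefficient of the minimum-norm least squares interpolator, with the treatment unpenalized, in a homoskedastic partially linear model. The covariate vectors are i.i.d.\ and linearly independent, and their distribution is otherwise arbitrary. We show that the precision of this estimator is governed by the distances from each covariate vector to the span of the others. The estimator is root-$n$ consistent at all sample sizes near $n$ exactly when the mean and the root mean square of the inverse squared distances keep one common order over those sample sizes. It matches an oracle that knows the confounding exactly when they concentrate at one common value. These conditions are necessary even without confounding, and sufficient when the confounding is well approximated by linear functions of moderate norm. With a further Lindeberg-type condition, we obtain confidence intervals that need no tuning or sample splitting. If the inverse squared distances concentrate and grow with elasticity $\rho$ in the sample size, the asymptotic variance is $1+\rho$ times that of the oracle, and the prediction variance is $\rho$ times the noise variance. In general, neither benign prediction nor root-$n$ inference implies the other. The proofs rest on subsampling inequalities that control an inverse Gram matrix by its diagonal.
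\end{abstract}

\noindent\textbf{Keywords:} benign overfitting; Frisch--Waugh--Lovell theorem; leave-one-out; partially linear model.

\section{Introduction}
\subsection{Inference under interpolation}
A least squares fit can pass through every noisy response and still predict well. Bartlett et al.\ (2020) characterized this benign overfitting in terms of the covariance spectrum, for covariates with independent sub-Gaussian principal components. Under related assumptions the prediction risk is known precisely (Hastie et al., 2022; Cheng and Montanari, 2024). Mallinar et al.\ (2022) drew attention to the \emph{tempered} case, in which the excess risk is bounded but does not vanish.

Shen, Song, Ding and Sekhon (2023) asked how much of this carries over to estimation and inference. They derived leave-one-out and Frisch--Waugh--Lovell formulas for the interpolator, and proposed to estimate a treatment effect by interpolating with the treatment left unpenalized. Their simulations suggest that spiked covariates, which favor prediction, favor inference too. They left consistency and Gaussian approximation open. Yang and Shen (2024) extended the algebra and constructed conservative variance estimators.

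Two obstacles stand in the way of a general theory. The variance of the estimator depends on the smallest eigenvalues of a Gram matrix, which are hard to control without independence or concentration assumptions on the coordinates. Its bias involves interpolants of nonlinear functions of the same covariates that form this matrix. Moreover, the covariance spectrum cannot settle the question. Example~\ref{ex:radial} gives two designs with proportional covariances such that the estimator is efficient for one and is not root-$n$ consistent for the other.

\subsection{Contributions}
We overcome both obstacles using the \emph{leave-one-out distances}, from each covariate vector to the span of the others. Table~\ref{tab} lists the main results.

\medskip\noindent\textit{Algebraic results.}
The diagonal of an inverse Gram matrix consists of the inverse squared leave-one-out distances. Section~\ref{sec:alg} shows that, once a fixed fraction of the rows is deleted at random, this diagonal also controls the expected spectral moments and the expected value of every fixed quadratic form. The only assumption is linear independence.

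\medskip\noindent\textit{Stochastic results.}
Section~\ref{sec:stat} treats a homoskedastic partially linear model with i.i.d.\ observations.
\begin{itemize}
\item[(a)] \textit{Characterization.} We give one condition on the distances for the root-$n$ rate, and one for oracle efficiency, at all sample sizes near $n$. Each is necessary in the absence of confounding. Each is sufficient when two approximation errors, for the treatment and outcome regressions, are small.
\item[(b)] \textit{Confidence intervals.} Under the first condition and mild decay of both errors, the bias is bounded by their geometric mean. When the bias is negligible and no distance is exceptionally small, a closed-form interval has exact asymptotic coverage.
\item[(c)] \textit{Exact variance.} When the distances concentrate, the rate at which they shrink with the sample size determines the variance of both the treatment estimate and the prediction.
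\end{itemize}

\noindent\textit{Covariate models.}
Section~\ref{sec:models} applies the theory to factor models, Gaussian covariates and Sobolev features. In particular, it separates benign prediction from root-$n$ inference in both directions.

\begin{table}[ht]
\centering\small
\caption{Main results.}\label{tab}
\begin{tabular}{lll}
\toprule
Result & Condition on the distances & Conclusion\\
\midrule
Theorem~\ref{thm:alg} & none & Bounds for subsampled inverse Gram matrices\\
Theorem~\ref{thm:iff} & stable; flat & Criteria for the root-$n$ rate and for efficiency\\
Theorem~\ref{thm:ci} & stable & Bias bound and confidence intervals\\
Theorem~\ref{thm:exact} & differentiable profile & Variance inflation $1+\rho$\\
\bottomrule
\end{tabular}
\end{table}

\subsection{Notation}
For matrices, $\|\cdot\|$ and $\|\cdot\|_F$ are the operator and Frobenius norms, and $\preceq$ is the semidefinite order. The $j$th standard basis vector is $e_j$, and $[N]=\{1,\dots,N\}$. We write $Y\asymp_p b$ if $Y/b$ and $b/Y$ are both $O_p(1)$. Positive constants $c,C$ do not depend on $n$ and may change between lines. In matrix expressions, a function stands for the vector of its values on the sample.

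\section{The partially regularized interpolator}
\subsection{Leave-one-out distances}
Let $x_1,x_2,\dots$ be covariate vectors in a separable Hilbert space $\mathcal H$, such as $\R^p$. For a finite set $S$ indexing linearly independent vectors, let $G_S$ be the inverse of the Gram matrix $(\langle x_i,x_j\rangle)_{i,j\in S}$. We pad it with zeros when comparing different sets. The following identities are standard:
\begin{align}
v^\top G_Sv&=\min\{\|\beta\|^2:\langle\beta,x_i\rangle=v_i\text{ for all }i\in S\},\label{eq:min}\\
(G_S)_{ii}&=\dist\big(x_i,\operatorname{span}\{x_j:j\in S\setminus\{i\}\}\big)^{-2},\label{eq:dist}\\
G_S-G_{S\setminus\{j\}}&=G_Se_je_j^\top G_S/(G_S)_{jj}.\label{eq:loo}
\end{align}
The last is the matrix form of the leave-one-out formula in Shen et al.\ (2023). It shows that $G_S\preceq G_{S'}$ for $S\subset S'$, with a difference of rank at most $|S'\setminus S|$. For the first $k$ observations we write
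\[
G_k=G_{[k]},\qquad \gamma_{k,i}=(G_k)_{ii},\qquad \bar\gamma_k=\tr G_k/k .
\]
Thus $\gamma_{k,i}$ is an inverse squared leave-one-out distance, and it is nondecreasing in $k$. Its mean is easy to bound from below.

\begin{proposition}\label{prop:trace}
If $V\subset\mathcal H$ is a subspace of dimension $r<k$, then $\tr G_k\ge(k-r)^2/\sum_{i\le k}\dist(x_i,V)^2$.
\end{proposition}
\begin{proof}
Split the Gram matrix as $K=K_V+K_\perp$ by projecting the $x_i$ onto $V$ and $V^\perp$. Choose orthonormal $b_1,\dots,b_{k-r}$ in the kernel of $K_V$. Then $\tr G_k\ge\sum_l b_l^\top K^{-1}b_l\ge\sum_l(b_l^\top K_\perp b_l)^{-1}\ge(k-r)^2/\tr K_\perp$.
\end{proof}

\subsection{The estimator}
Given treatments $d\in\R^n$ and responses $y\in\R^n$, let $(\htau_n,\widehat\beta)$ minimize $\|\beta\|$ subject to $y_i=\tau d_i+\langle\beta,x_i\rangle$ for $i\le n$. By \eqref{eq:min},
\[
\htau_n=\frac{d^\top G_ny}{d^\top G_nd}.
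\]
This is the Frisch--Waugh--Lovell formula of Shen et al.\ (2023). We pair it with
\[
\widehat\sigma^2=\frac{\|\widehat\beta\|^2}{\tr G_n},\qquad
\widehat{\mathrm{se}}=\frac{\widehat\sigma\,\|G_nd\|}{d^\top G_nd}.
\]
Apart from its denominator, $\widehat\sigma^2$ is one of the estimators of Yang and Shen (2024).

\section{Row-subsampled Gram matrices}\label{sec:alg}
In this section the covariates are fixed, and only the subsample is random.

\begin{theorem}[Subsampling inequalities]\label{thm:alg}
Let $x_1,\dots,x_N$ be linearly independent and put $\Gamma_i=\gamma_{N,i}$. Let $S$ be a uniformly random subset of $[N]$ of size $n$, where $1\le n<N$.
\begin{itemize}
\item[(a)] For every fixed $v\in\R^N$, \quad $\displaystyle \E\,v^\top G_Sv\le\frac N{N-n}\sum_{i=1}^N\Gamma_iv_i^2$.
\item[(b)] For every real $q\ge2$, \quad $\displaystyle \E\tr G_S^q\le\Big\{\frac{(q-1)N}{N-n}\Big\}^{q-1}\sum_{i=1}^N\Gamma_i^q$.
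\item[(c)] $\displaystyle \E\tr G_S^2\le\sum_{i=1}^N\Gamma_i^2+\frac N{N-n}\,\E\sum_{i\in S}\Gamma_i\{\Gamma_i-(G_S)_{ii}\}$.
\end{itemize}
\end{theorem}

Deleting rows is essential. If $G_N$ is close to the all-ones matrix, then $\tr G_N^2$ is about $N$ times $\sum_i\Gamma_i^2$. The theorem holds because, by \eqref{eq:loo}, large off-diagonal entries force the diagonal to grow quickly as rows are added, and the total growth is limited by the final values $\Gamma_i$.

The equality $\tr G_N=\sum_i\Gamma_i$ is the negative second moment identity of Tao and Vu (2010), and distances have long been used to study invertibility (Rudelson and Vershynin, 2008). Part (b) extends this link to higher moments. The telescoping arguments for (b) and (c) are in the spirit of the pinning lemma (Montanari, 2008; Raghavendra and Tan, 2012). Part (a) uses the weighting device of Horvitz and Thompson (1952).

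\section{Statistical results}\label{sec:stat}
\subsection{Setting}
Unit $i$ carries a background variable $z_i$, and its covariate vector $x_i$ is a function of $z_i$. Only $(x_i,d_i,y_i)$ is observed, so $z_i$ may include latent confounders.

\begin{assumption}\label{as:model}
For each $n$, the triples $(z_i,d_i,y_i)$, $i\ge1$, are i.i.d.\ and satisfy
\[
y=\tau d+g(z)+\varepsilon,\qquad d=m(z)+u .
\]
Given $z$, the error $u$ has mean zero, variance at least $c$ and fourth moment at most $C$. Given $(z,d)$, the error $\varepsilon$ has mean zero, variance $\sigma^2>0$ and fourth moment at most $C$. Everything except $\sigma^2,c,C$ may depend on $n$, including $\mathcal H$.
\end{assumption}

\begin{assumption}\label{as:rank}
For some $\delta_0>0$ and all large $n$, the first $\lfloor(1+\delta_0)n\rfloor$ covariate vectors are almost surely linearly independent.
\end{assumption}

Both assumptions are in force from now on. The \emph{reference model} has the same covariates, $m=g=0$, and $u,\varepsilon$ standard normal, independent of each other and of $z$. The \emph{oracle} knows $m$ and $g$, and from $k$ observations it computes
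\[
\htau_k^{\,\mathrm{or}}=\tau+\sum_{i\le k}u_i\varepsilon_i\Big/\sum_{i\le k}u_i^2 .
\]
A statement holds \emph{locally} if, for some $\delta\in(0,\delta_0]$, it holds along every sequence of sample sizes $k=k_n$ with $|k-n|\le\delta n$. If the distribution does not depend on $n$, local root-$n$ consistency is ordinary root-$n$ consistency, and likewise for efficiency.

\begin{definition}
Let $\lambda_n>0$ be a deterministic sequence, called the \emph{scale}.
\begin{itemize}
\item[(a)] For $q\ge2$, the design is \emph{$q$-stable} if, locally,
\[
\lambda_n\bar\gamma_k\asymp_p1\qquad\text{and}\qquad\frac1n\sum_{i\le k}(\lambda_n\gamma_{k,i})^q=O_p(1).
\]
\emph{Stable} means $2$-stable for some scale.
\item[(b)] The design is \emph{flat} if, for some scale, $n^{-1}\sum_{i\le k}(\lambda_n\gamma_{k,i}-1)^2\to_p0$ locally.
\item[(c)] The design has \emph{profile} $\psi>0$ if, for each $t$ in a neighborhood of $1$ and $k=\lfloor tn\rfloor$,
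\[
\frac1n\sum_{i\le k}\{\lambda_n\gamma_{k,i}-\psi(t)\}^2\to_p0 .
\]
\end{itemize}
\end{definition}

A flat design has profile $1$. By monotonicity in $k$, a design with a profile is stable. The moment condition in (a) follows from $\E(\lambda_n\gamma_{N,1})^q=O(1)$ for a single $N\ge(1+\delta)n$, which concerns only the distance from one random vector to an independent subspace.

We measure confounding by the approximation error
\[
\cE(f)=\inf_{\beta\in\mathcal H}\Big\{\|f(z)-\langle\beta,x\rangle\|_{L^4}^2+\frac{\lambda_n}n\|\beta\|^2\Big\}.
\]
This is a ridge-type criterion whose penalty is set by the typical squared leave-one-out distance.

\subsection{Necessary and sufficient conditions}
\begin{theorem}[Characterization]\label{thm:iff}\
\begin{itemize}
\item[(a)] \emph{Rate.} If the design is stable and $\cE(m)+\cE(g)=O(n^{-1/2})$, then $\sqrt n(\htau_k-\tau)=O_p(1)$ locally. Conversely, if this conclusion holds in the reference model, then the design is stable.
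\item[(b)] \emph{Efficiency.} If the design is flat and $\cE(m)+\cE(g)=o(n^{-1/2})$, then $\sqrt n(\htau_k-\htau_k^{\,\mathrm{or}})\to_p0$ locally. Conversely, if this conclusion holds in the reference model, then the design is flat.
\end{itemize}
\end{theorem}

The statement is simplest when the covariate distribution is fixed. Then $\gamma_{n,i}\ge\|x_i\|^{-2}$ forces $\lambda_n=O(1)$, so $\cE(f)=O(1/n)$ for every fixed linear $f=\langle\beta,x\rangle$. Hence \emph{the estimator is root-$n$ consistent in every fixed model with linear $m$ and $g$ if and only if the design is stable, and it matches the oracle in every such model if and only if the design is flat.}

Stability can fail in two ways. A few covariate vectors may lie unusually close to the span of the others, or the distances may collapse when a small fraction of observations is added. The theorem shows that, bias aside, nothing else can spoil the root-$n$ rate.

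\subsection{Bias and confidence intervals}
With higher moments, one regression may be poorly approximated if the other is well approximated.

\begin{theorem}[Inference]\label{thm:ci}
Let the design be $q$-stable for some $q\ge2$.
\begin{itemize}
\item[(a)] If $\cE(m)+\cE(g)=O(n^{-1/q})$, then
\[
\htau_n-\tau=O_p\Big(n^{-1/2}+\sqrt{\cE(m)\cE(g)}\Big),\qquad
\widehat\sigma^2-\sigma^2=O_p\big(n^{-1/2}+\cE(g)\big).
\]
\item[(b)] Suppose that $\cE(m)+\cE(g)=o(n^{-1/q})$, that $\cE(m)\cE(g)=o(1/n)$, and that
\begin{equation}\label{eq:max}
\max_{i\le k}\lambda_n\gamma_{k,i}=o_p(\sqrt n)\quad\text{locally}.
\end{equation}
Then $\widehat{\mathrm{se}}\asymp_pn^{-1/2}$ and $(\htau_n-\tau)/\widehat{\mathrm{se}}\to_d\mathsf N(0,1)$.
\end{itemize}
\end{theorem}

Condition \eqref{eq:max} is automatic if $q>2$ or if the design has a profile. The product form of the bias resembles that of double machine learning (Chernozhukov et al., 2018). Here, however, the factors are approximation errors, and neither regression has to be estimated consistently. For $p<n$, the same feature is known for series regression (Donald and Newey, 1994; Cattaneo et al., 2018).

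\subsection{The exact cost of interpolation}
To compare inference with prediction, consider the minimum-norm interpolator of $y_1,\dots,y_{n-1}$ on $x_1,\dots,x_{n-1}$. Its prediction at $x_n$ is $-\sum_{j<n}(G_n)_{nj}y_j/\gamma_{n,n}$. The noise $\varepsilon$ therefore contributes variance $\sigma^2\mathcal V_n$ to this prediction, where
\[
\mathcal V_n=(G_n^2)_{nn}/\gamma_{n,n}^2-1 .
\]

\begin{theorem}[Exact variance]\label{thm:exact}
Let the design have a profile $\psi$ that is differentiable at $1$, and put $\rho=\psi'(1)/\psi(1)$.
\begin{itemize}
\item[(a)] \emph{Prediction.} $\mathcal V_n\to_p\rho$.
\item[(b)] \emph{Inference.} Suppose the hypotheses of Theorem~\ref{thm:ci}(b) hold, as they do if $\cE(m)+\cE(g)=o(n^{-1/2})$. Then
\[
\frac{\sqrt{n\,\E u^2}}\sigma\,(\htau_n-\tau)\to_d\mathsf N(0,1+\rho).
\]
If $\rho=0$, then also $\sqrt n(\htau_n-\htau_n^{\,\mathrm{or}})\to_p0$.
\end{itemize}
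\end{theorem}

The oracle has the same limit with variance $1$. So the quantity $\rho$ that makes prediction inconsistent costs inference only a constant factor. For covariates with independent or strongly concentrated coordinates, variances of this kind follow from deterministic equivalents (Hastie et al., 2022; Cheng and Montanari, 2024). Theorem~\ref{thm:exact} assumes nothing about the coordinates.

\begin{remark}[Unpenalized intercept]
Leaving an intercept unpenalized replaces $G_n$ by $G'=G_n-G_n\mathbf 1\mathbf 1^\top G_n/(\mathbf 1^\top G_n\mathbf 1)$. Here $0\preceq G'\preceq G_n$, and the difference has rank one and norm at most $\|G_n\|$. The conclusions of Lemmas~\ref{lem:transfer} and~\ref{lem:diag}, and the limit of the diagonal, are therefore unchanged. So are Theorems~\ref{thm:ci} and~\ref{thm:exact}(b).
\end{remark}

\section{Covariate models}\label{sec:models}
\subsection{Factor models}
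We begin with a spiked model similar to the one simulated by Shen et al.\ (2023), in which the confounders are latent.

\begin{corollary}\label{cor:factor}
Let $z=(f,\eta)$ and $x=\Lambda f+\eta\in\R^p$, where $p/n\to\kappa\in(1,\infty]$ and $f$ has dimension $r=o(n)$. Let $\eta$ be independent of $f$, with i.i.d.\ coordinates from a fixed law having mean zero, unit variance, finite fourth moment and bounded density. Then the design has profile $\psi(t)=(1-t/\kappa)^{-1}$ with $\lambda_n=p$.

Suppose also that $m$ and $g$ are linear in $f$ with coefficient vectors of bounded norm, and that the smallest eigenvalue of $\Lambda^\top\Lambda$ is of larger order than $p/\sqrt n$. Then Theorems~\ref{thm:ci}(b) and~\ref{thm:exact} apply, with $1+\rho=(1-1/\kappa)^{-1}$.
\end{corollary}

The estimator uses neither the factors nor their number. The variance inflation does not involve the spikes. Their role is to remove the bias.

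\subsection{Gaussian covariates and connections with prediction}
\begin{corollary}\label{cor:gauss}
Let $x$ be centered Gaussian with a fixed covariance whose eigenvalues $\mu_1\ge\mu_2\ge\dots>0$ are summable. Put $T_n=\sum_{j>n}\mu_j$.
\begin{itemize}
\item[(a)] The design is stable if and only if $\sup_nT_n/T_{2n}<\infty$. It is then $q$-stable for every $q$, with $\lambda_n=T_n$.
\item[(b)] The design is flat if and only if $T_n/T_{2n}\to1$.
\end{itemize}
\end{corollary}

Among summable spectra $\mu_j=j^{-\alpha}\log^{-\alpha'}(j+1)$, prediction is benign exactly when $\alpha=1$ and $\alpha'>1$ (Bartlett et al., 2020). These are the flat designs in this family. For linear $m$ and $g$, however, root-$n$ confidence intervals are valid for every $\alpha>1$ as well. Thus inference can succeed where prediction fails. The reverse also occurs.

\begin{example}[Benign prediction without the root-$n$ rate]\label{ex:radial}
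Let $w$ be Gaussian with $\mu_j=j^{-1}\log^{-2}(j+1)$, which is a flat design. Put $x=Rw$, where $R\in(0,1]$ is independent of $w$ and $\E R^{-2}<\infty=\E R^{-4}$.

Interpolating $y_i$ at $x_i$ is the same as interpolating $y_i/R_i$ at $w_i$. For a linear response with independent noise, this leaves the conditional mean of the coefficient vector unchanged and multiplies the noise variance by $\E R^{-2}$. The bias and variance bounds of Bartlett et al.\ (2020) show that prediction remains consistent.

On the other hand, $\gamma_{n,i}=R_i^{-2}\gamma^w_{n,i}$, where $\gamma^w_{n,i}$ refers to the $w_i$. Conditioning on the $w_i$ gives $T_n\bar\gamma_n=O_p(1)$. With probability tending to one, at least half of the values $T_n\gamma^w_{n,i}$ exceed $1/2$, so $n^{-1}\sum_i(T_n\gamma_{n,i})^2\to_p\infty$ by the law of large numbers. The design is not stable, and $\htau_n$ is not root-$n$ consistent even in the reference model.
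\end{example}

\subsection{Sobolev features}
Our last model has strongly dependent coordinates. Let $z$ have a fixed law with compact support $\mathcal Z\subset\R^D$ and intrinsic dimension $D_0$, meaning that
\[
c\,t^{D_0}\le\PP(|z-z_0|\le t)\le C\,t^{D_0}\qquad(z_0\in\mathcal Z,\ 0<t\le1).
\]
Let $x$ be the feature vector of a kernel whose Hilbert space on $\mathcal Z$ is norm-equivalent to the restriction of the Sobolev space $H^{\nu+D/2}(\R^D)$, where $\nu>0$. Mat\'ern kernels of smoothness $\nu$ are examples. Put $\nu_1=\min(\nu,1)$.

\begin{corollary}\label{cor:sob}
Suppose $D_0>4\nu_1$. Let $m$ and $g$ range over bounded sets in the H\"older spaces $C^a(\R^D)$ and $C^b(\R^D)$, where $a,b>\nu_1$. If $a+b\ge D_0/2$, then $\htau_n-\tau=O_p(n^{-1/2})$. If $a+b>D_0/2$, the conclusions of Theorem~\ref{thm:ci}(b) hold.
\end{corollary}

Interpolators of this type are known to predict inconsistently, for example under a uniform design with $\nu<D/4$ (Haas et al., 2023; see also Rakhlin and Zhai, 2019). In spatial statistics, $\htau_n$ is generalized least squares without a nugget. Gilbert et al.\ (2023) prove consistency with a positive nugget, and Datta and Stein (2025) study treatments that are Gaussian random fields. The boundary $a+b=D/2$ is the one found by Robins et al.\ (2009) for related functionals.

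The need to undersmooth in this model is classical (Rice, 1986). At the boundary, a linear smoother must in fact overfit.

\begin{proposition}\label{prop:need}
Let $z$ be uniform on $[0,1]^D$, and let $u,\varepsilon$ be as in the reference model. Let $H$ be a symmetric matrix depending only on $z_1,\dots,z_n$, with $0\preceq H\preceq I$ and $\tr H=o_p(n)$. There is a sequence $m=g$, bounded in $C^{D/4}$, such that
\[
\sqrt n\,\Big\{\frac{d^\top(I-H)y}{d^\top(I-H)d}-\tau\Big\}\to_p\infty .
\]
\end{proposition}

The displayed estimator covers ridge and series regression. Since $\tr H^2/n\ge(\tr H/n)^2$, the hypothesis on the trace holds whenever the in-sample variance of the smoother vanishes. By contrast, the interpolator is root-$n$ consistent on the same class when $D>4\nu_1$.

\section{Conclusion}
For i.i.d., linearly independent covariates, the leave-one-out distances decide whether the interpolating treatment estimate attains the root-$n$ rate near a given sample size, and whether it is efficient. They also set the effective ridge penalty in our bound on its bias. When they have a differentiable profile, prediction and inference are tied by the single number $\rho$, which must vanish for benign prediction but need only be finite for root-$n$ inference.

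Our conditions on $\cE(m)$ and $\cE(g)$ are sufficient, and we have not shown them to be necessary. We have also not treated heteroskedastic outcomes or heterogeneous treatment effects.

\section*{References}
{\small\setlength{\parindent}{0pt}\setlength{\parskip}{2pt}
Bartlett, P., Long, P., Lugosi, G. and Tsigler, A. (2020). Benign overfitting in linear regression. \emph{PNAS} 117.

Cattaneo, M., Jansson, M. and Newey, W. (2018). Alternative asymptotics and the partially linear model with many regressors. \emph{Econometric Theory} 34.

Cheng, C. and Montanari, A. (2024). Dimension free ridge regression. \emph{Ann.\ Statist.} 52.

Chernozhukov, V. et al.\ (2018). Double/debiased machine learning for treatment and structural parameters. \emph{Econom.\ J.} 21.

Datta, A. and Stein, M. (2025). Consistent infill estimability of the regression slope between Gaussian random fields under spatial confounding. arXiv:2506.09267.

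Donald, S. and Newey, W. (1994). Series estimation of semilinear models. \emph{J.\ Multivariate Anal.} 50.

Gilbert, B., Ogburn, E. and Datta, A. (2023). Consistency of common spatial estimators under spatial confounding. arXiv:2308.12181.

Haas, M., Holzm\"uller, D., von Luxburg, U. and Steinwart, I. (2023). Mind the spikes: benign overfitting of kernels and neural networks in fixed dimension. \emph{NeurIPS}.

Hastie, T., Montanari, A., Rosset, S. and Tibshirani, R. (2022). Surprises in high-dimensional ridgeless least squares interpolation. \emph{Ann.\ Statist.} 50.

Horvitz, D. and Thompson, D. (1952). A generalization of sampling without replacement from a finite universe. \emph{JASA} 47.

Mallinar, N. et al.\ (2022). Benign, tempered, or catastrophic: toward a refined taxonomy of overfitting. \emph{NeurIPS}.

Meyer, Y. (1992). \emph{Wavelets and Operators}. Cambridge University Press.

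Montanari, A. (2008). Estimating random variables from random sparse observations. \emph{Eur.\ Trans.\ Telecommun.} 19.

Raghavendra, P. and Tan, N. (2012). Approximating CSPs with global cardinality constraints using SDP hierarchies. \emph{SODA}.

Rakhlin, A. and Zhai, X. (2019). Consistency of interpolation with Laplace kernels is a high-dimensional phenomenon. \emph{COLT}.

Rice, J. (1986). Convergence rates for partially splined models. \emph{Statist.\ Probab.\ Lett.} 4.

Robins, J., Tchetgen Tchetgen, E., Li, L. and van der Vaart, A. (2009). Semiparametric minimax rates. \emph{Electron.\ J.\ Stat.} 3.

Rudelson, M. and Vershynin, R. (2008). The Littlewood--Offord problem and invertibility of random matrices. \emph{Adv.\ Math.} 218.

Rudelson, M. and Vershynin, R. (2015). Small ball probabilities for linear images of high-dimensional distributions. \emph{IMRN}.

Shen, D., Song, D., Ding, P. and Sekhon, J. (2023). Benign overfitting beyond prediction: the ordinary least squares interpolator. arXiv:2309.15769.

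Tao, T. and Vu, V. (2010). Random matrices: universality of ESDs and the circular law. \emph{Ann.\ Probab.} 38.

Yang, L. and Shen, D. (2024). Algebraic and statistical properties of the partially regularized ordinary least squares interpolator. arXiv:2411.06593.
\par}

\appendix
\bigskip
\begin{center}{\Large\textsc{Supplementary Material}}\end{center}

\section{Deferred proofs from Section~\ref{sec:alg}}
\begin{proof}[Proof of Theorem~\ref{thm:alg}]
Let $i_1,\dots,i_N$ be a uniformly random ordering of $[N]$, put $S_k=\{i_1,\dots,i_k\}$, and take $S=S_n$.

\medskip\noindent\textit{Part (a).}
Let $\ell_1,\dots,\ell_N$ be the basis of $\operatorname{span}\{x_i\}$ dual to the $x_i$. Its Gram matrix is $G_N$. Put $\pi=n/N$ and $\xi_i=(\mathbf 1\{i\in S\}-\pi)/(1-\pi)$. Since $\xi_i=1$ on $S$, the vector $\beta=\sum_i\xi_iv_i\ell_i$ is feasible in \eqref{eq:min}. Moreover,
\[
\E\,\xi_i\xi_j=\frac n{N-n}\cdot\frac N{N-1}\Big(\mathbf 1\{i=j\}-\frac1N\Big).
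\]
Therefore
\[
\E\,v^\top G_Sv\le\E\|\beta\|^2=\frac n{N-n}\cdot\frac N{N-1}\Big(\sum_i\Gamma_iv_i^2-\frac{v^\top G_Nv}N\Big),
\]
and (a) follows from $n\le N-1$.

\medskip\noindent\textit{Part (b).}
If $0\preceq B\preceq G$, then $\tr B^q\le\tr G^{q-1}B$. Indeed, in an eigenbasis of $B$, Jensen's inequality gives $B_{ii}^{q-1}\le G_{ii}^{q-1}\le(G^{q-1})_{ii}$. Take $G=G_{S_k}$ and $B=G_{S_k\setminus\{j\}}$. By \eqref{eq:loo},
\[
\Delta_j:=\tr G^q-\tr B^q\ge(G^{q+1})_{jj}/G_{jj}.
\]
H\"older's inequality for the spectral measure of $G$ at $e_j$ gives
\[
(G^q)_{jj}\le\{(G^{q+1})_{jj}\}^{1-1/q}G_{jj}^{1/q}\le\Delta_j^{1-1/q}G_{jj}.
\]
Put $F_k=\E\tr G_{S_k}^q$ and $M=\sum_i\Gamma_i^q$. Then $\E\sum_{j\in S_k}\Delta_j=k(F_k-F_{k-1})$ and $G_{jj}\le\Gamma_j$. Summing over $j$, taking expectations and applying H\"older's inequality again,
\[
F_k\le\{k(F_k-F_{k-1})\}^{1-1/q}M^{1/q}.
\]
With $r=1/(q-1)$, this reads $F_k-F_{k-1}\ge F_k^{1+r}M^{-r}/k$. By convexity of $t\mapsto t^{-r}$,
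\[
F_{k-1}^{-r}-F_k^{-r}\ge rF_k^{-1-r}(F_k-F_{k-1})\ge rM^{-r}/N .
\]
Summing over $n<k\le N$ gives $F_n^{-r}\ge rM^{-r}(N-n)/N$, which is (b).

\medskip\noindent\textit{Part (c).}
Now let $q=2$, and put $R_k=\E[\Gamma_{i_1}(G_{S_k})_{i_1i_1}]$. For $G=G_{S_k}$, we have $\Gamma_i\ge G_{ii}$ and $G_{ii}/G_{jj}+G_{jj}/G_{ii}\ge2$. Summing over ordered pairs in $S_k$ and using \eqref{eq:loo},
\[
\E\sum_{i\ne j}G_{ij}^2\le\E\sum_{i\ne j}\Gamma_i\frac{G_{ij}^2}{G_{jj}}=k(k-1)(R_k-R_{k-1}).
\]
Hence $F_n\le F_k\le M+k(k-1)(R_k-R_{k-1})$ for $n<k\le N$. Divide by $k(k-1)$ and sum to get $(F_n-M)(N-n)/(nN)\le R_N-R_n$. Finally, $n(R_N-R_n)=\E\sum_{i\in S}\Gamma_i\{\Gamma_i-(G_S)_{ii}\}$.
\end{proof}

\section{Deferred proofs from Section~\ref{sec:stat}}
\subsection{Preliminaries}
Write $A_k=\lambda_nG_k$ and $A=A_n$. Let $\E_N^*$ denote the average over all orderings of the first $N$ observations. By exchangeability, it is the conditional expectation given the unordered sample. We use four elementary facts.
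\begin{itemize}
\item[(P1)] If $Y\ge0$ and $\E_N^*Y$ is $O_p(b_n)$ or $o_p(b_n)$, then so is $Y$. This is the conditional Markov inequality.
\item[(P2)] If $Y\to_p0$ and $|Y|\le B$, where $B=O_p(1)$ does not depend on the ordering, then $\E^*_N|Y|\to_p0$. This is bounded convergence on the events $\{B\le M\}$.
\item[(P3)] If $\zeta$ has independent centered entries with bounded fourth moments, then $\operatorname{Var}(\zeta^\top B\zeta)\le C\|B\|_F^2$ and $\E(b^\top\zeta)^4\le C\|b\|^4$.
\item[(P4)] If the $\zeta_j$ are independent standard normal, $b_j\ge0$ and $T=\sum_jb_j\in(0,\infty)$, then $\PP(\sum_jb_j\zeta_j^2\le\epsilon T)\le\sqrt{e\epsilon}$. Indeed, the probability is at most $e^{t\epsilon T}(1+2tT)^{-1/2}$, and we take $t=1/(2\epsilon T)$.
\end{itemize}

\begin{lemma}\label{lem:transfer}
If the design is $q$-stable, then
\[
\tr A\asymp_pn,\qquad\tr A^2=O_p(n),\qquad\|A\|=O_p(n^{1/q}),\qquad f^\top Af=O_p(n\cE(f))
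\]
for every deterministic sequence of functions $f$. Under \eqref{eq:max}, also $\tr A^4=o_p(n^2)$.
\end{lemma}
\begin{proof}
Take $N=\lfloor(1+\delta)n\rfloor$. The first bound is part of the definition. The next two follow from (P1) and Theorem~\ref{thm:alg}(b), with exponents $2$ and $q$. Under \eqref{eq:max}, $\sum_i(\lambda_n\gamma_{N,i})^4=o_p(n^2)$, and exponent $4$ gives the last claim.

For the quadratic form, choose $\beta$ that attains $\cE(f)$ within a factor of $2$, and put $v_i=f(z_i)-\langle\beta,x_i\rangle$. By \eqref{eq:min}, $f^\top Af\le2\lambda_n\|\beta\|^2+2v^\top Av$. The first term is at most $4n\cE(f)$. For the second, Theorem~\ref{thm:alg}(a) and the Cauchy--Schwarz inequality give
\[
\E_N^*v^\top Av\le C\Big\{\sum_{i\le N}(\lambda_n\gamma_{N,i})^2\Big\}^{1/2}\Big\{\sum_{i\le N}v_i^4\Big\}^{1/2}=O_p(n\cE(f)).\qedhere
\]
\end{proof}

\subsection{Proof of Theorem~\ref{thm:ci}}
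\begin{proof}
Put $a=Ad$ and $\omega_i^2=\E[u_i^2\mid z_i]$. Then
\begin{equation}\label{eq:dec}
\htau_n-\tau=\frac{a^\top\varepsilon+u^\top Ag+m^\top Ag}{d^\top Ad}.
\end{equation}

\noindent\textit{Part (a).}
For $f\in\{m,g\}$, Lemma~\ref{lem:transfer} gives
\begin{equation}\label{eq:Af}
\|Af\|^2\le\|A\|\,f^\top Af=O_p(n^{1+1/q}\cE(f))=O_p(n).
\end{equation}
Conditioning on the $z_i$, we get $u^\top Af=O_p(\|Af\|)$ and $\|a\|^2=O_p(n)$. By (P3),
\begin{equation}\label{eq:den}
u^\top Ad=\sum_iA_{ii}\omega_i^2+O_p(\sqrt n)\asymp_pn,\qquad d^\top Ad=u^\top Ad+o_p(n).
\end{equation}
Also $a^\top\varepsilon=O_p(\sqrt n)$ and $|m^\top Ag|^2\le(m^\top Am)(g^\top Ag)=O_p(n^2\cE(m)\cE(g))$. Substituting in \eqref{eq:dec} gives the first rate. For the second,
\[
\widehat\sigma^2\tr A=(\varepsilon+g)^\top A(\varepsilon+g)-(\htau_n-\tau)^2d^\top Ad=\sigma^2\tr A+O_p\big(\sqrt n+n\cE(g)\big),
\]
by (P3), \eqref{eq:Af} and the first rate.

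\medskip\noindent\textit{Part (b).}
Now \eqref{eq:Af} is $o_p(n)$, so the numerator of \eqref{eq:dec} is $a^\top\varepsilon+o_p(\sqrt n)$. From $\|a\|\ge u^\top Ad/\|u\|$ and \eqref{eq:den}, we have $\|a\|\asymp_p\sqrt n$. By (P3), the conditional mean of $\sum_i(Au)_i^4$ is at most $C\sum_i\{(A^2)_{ii}\}^2\le C\tr A^4$. Thus
\[
\sum_ia_i^4\le8\sum_i(Au)_i^4+8\|Am\|^4=o_p(n^2).
\]
Lyapunov's theorem, applied given all $(z_i,d_i)$, shows that $a^\top\varepsilon/(\sigma\|a\|)\to_d\mathsf N(0,1)$. Both claims follow, since $\widehat\sigma\to_p\sigma$ and $\widehat{\mathrm{se}}=\widehat\sigma\|a\|/d^\top Ad$.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:exact}}
The main step recovers the diagonal of $A^2$ from the growth of the diagonal of $A$.

\begin{lemma}\label{lem:diag}
Let the design have a profile $\psi$ that is differentiable at $1$, and put $L=\psi(1)\{\psi(1)+\psi'(1)\}$. Then $n^{-1}\sum_{i\le n}|(A^2)_{ii}-L|\to_p0$.
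\end{lemma}
\begin{proof}
Put $Y=\tr A^2/n$, which is $O_p(1)$ by Lemma~\ref{lem:transfer}.

\medskip\noindent\textit{Step 1. A weighted lower bound.}
Fix $s<1$ near $1$ and let $n_0=\lfloor sn\rfloor$. Give each of the first $n$ observations a weight $w_i\in[0,1]$. The weight of an observation may depend on the whole sample, but not on its ordering. Let $W=\operatorname{diag}(w_i)$, $\bar w=\tr W/n$ and
\[
\Phi(W)=\frac1{n(n-n_0)}\sum_{k=n_0+1}^n\E_n^*\tr(WA_k^2).
\]
By \eqref{eq:loo}, $A_k-A_{k-1}=v_kv_k^\top$, where $v_k=A_ke_k/\sqrt{\alpha_k}$ and $\alpha_k=(A_k)_{kk}$. Hence $(A_kWA_k)_{kk}=\alpha_kv_k^\top Wv_k$.

Fix $0<\epsilon<\psi(s)$ and let $B=\{n_0<k\le n:\alpha_k<\psi(s)-\epsilon\}$. Exchangeability and monotonicity give
\[
\E|B|\le n\,\PP\{\lambda_n\gamma_{n_0,1}<\psi(s)-\epsilon\}=o(n).
\]
The matrix $\sum_{k\in B}v_kv_k^\top$ has rank at most $|B|$ and lies between $0$ and $A$. Its trace is thus at most $|B|^{1/2}\|A\|_F$. Consequently,
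\[
\sum_{k=n_0+1}^n(A_kWA_k)_{kk}\ge\{\psi(s)-\epsilon\}\big\{\tr W(A-A_{n_0})-|B|^{1/2}\|A\|_F\big\}.
\]
Apply $\E_n^*$. On the left, $\E_n^*(A_kWA_k)_{kk}=\E_n^*\tr(WA_k^2)/k$, and $k\ge n_0$. On the right, the profile, (P2) and $\E_n^*\sum_{i\le n_0}w_i=n_0\bar w$ give
\[
\E_n^*\tr W(A-A_{n_0})=n\bar w\{\psi(1)-s\psi(s)\}+o_p(n),
\]
and the term involving $B$ is $o_p(n)$. As $\epsilon$ is arbitrary,
\begin{equation}\label{eq:Phi}
\Phi(W)\ge L_s\bar w-o_p(1),\qquad L_s:=s\psi(s)\frac{\psi(1)-s\psi(s)}{1-s}.
\end{equation}
Note that $L_s\to L$ as $s\uparrow1$. Since $Y\ge\Phi(I)$, we obtain $(L-Y)_+\to_p0$.

\medskip\noindent\textit{Step 2. The trace.}
Fix $t>1$ near $1$ and let $N=\lfloor tn\rfloor$. The variable $n^{-1}\lambda_n^2\sum_{i\le n}\gamma_{N,i}(\gamma_{N,i}-\gamma_{n,i})$ tends in probability to $\psi(t)\{\psi(t)-\psi(1)\}$. It lies between $0$ and $n^{-1}\lambda_n^2\sum_{i\le N}\gamma_{N,i}^2$. Theorem~\ref{thm:alg}(c) and (P2) therefore give
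\[
\E_N^*Y\le U_t+o_p(1),\qquad U_t:=t\psi(t)^2+t\psi(t)\frac{\psi(t)-\psi(1)}{t-1}.
\]
By Step 1 and (P2),
\[
\E_N^*(Y-L)_+=\E_N^*Y-L+\E_N^*(L-Y)_+\le U_t-L+o_p(1).
\]
Hence $\limsup_n\PP(Y>L+\epsilon)\le|U_t-L|/\epsilon$. Since $U_t\to L$ as $t\downarrow1$, we conclude that $Y\to_pL$.

\medskip\noindent\textit{Step 3. The individual entries.}
Because $0\preceq A_k\preceq A$, we have $\|A-A_k\|_F^2\le\tr A^2-\tr A_k^2$. Also $\|W^{1/2}A_k\|_F\le\|W^{1/2}A\|_F+\|A-A_k\|_F$. Minkowski's inequality gives
\[
\Phi(W)^{1/2}\le\{\tr(WA^2)/n\}^{1/2}+\{Y-\Phi(I)\}^{1/2}.
\]
By \eqref{eq:Phi} and Step 2, $Y-\Phi(I)\le L-L_s+o_p(1)$. Using \eqref{eq:Phi} on the left and letting $s\uparrow1$, we get $\tr(WA^2)/n\ge L\bar w-o_p(1)$. The choice $w_i=\mathbf 1\{(A^2)_{ii}<L\}$ yields $n^{-1}\sum_i\{L-(A^2)_{ii}\}_+\to_p0$. Together with $Y\to_pL$, this proves the lemma.
\end{proof}

\begin{proof}[Completing the proof of Theorem~\ref{thm:exact}]
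By Lemma~\ref{lem:diag} and exchangeability, $(A^2)_{nn}\to_pL$ and $A_{nn}\to_p\psi(1)$. Since $L=\psi(1)^2(1+\rho)$, part (a) follows.

For (b), use (P3), $\tr A^4=o_p(n^2)$ and $\|Am\|^2=o_p(n)$ to obtain
\[
\|a\|^2=\sum_i(A^2)_{ii}\omega_i^2+o_p(n)=nL\,\E u^2+o_p(n).
\]
By \eqref{eq:den}, $d^\top Ad=n\psi(1)\E u^2+o_p(n)$. Thus $n\,\widehat{\mathrm{se}}^2\,\E u^2/\sigma^2\to_p1+\rho$, and Theorem~\ref{thm:ci}(b) gives the limit law.

If $\rho=0$, expanding the square shows that $\|A/\psi(1)-I\|_F^2=o_p(n)$. Hence $\|a/\psi(1)-u\|^2=o_p(n)$. After division by $\psi(1)$, the numerator of \eqref{eq:dec} is $u^\top\varepsilon+o_p(\sqrt n)$ and its denominator is $u^\top u+o_p(n)$. This is the equivalence with the oracle.
\end{proof}

\subsection{Proof of Theorem~\ref{thm:iff}}
\begin{proof}
If stability or flatness holds on a window of half-width $\delta n$, it also holds around each $k$ with $|k-n|\le\delta n/2$. Sufficiency therefore follows from Theorems~\ref{thm:ci}(a) and~\ref{thm:exact}(b), applied at sample size $k$ with $q=2$ and $\psi=1$, respectively. For necessity, work in the reference model with $\delta\le1/10$, and put $J_k=k\tr G_k^2/(\tr G_k)^2$.

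\medskip\noindent\textit{Step 1. The root-$n$ rate bounds $J_k$.}
Given the covariates and treatments, $\htau_k-\tau$ is centered normal with variance $\|G_kd\|^2/(d^\top G_kd)^2$. This variance must be $O_p(1/n)$. By (P4), $\tr G_k^2=O_p(\|G_kd\|^2)$. By Markov's inequality, $d^\top G_kd=O_p(\tr G_k)$. Hence $J_k=O_p(1)$. Since this holds along every sequence in the window, it holds uniformly over the window.

\medskip\noindent\textit{Step 2. Eigenvalue counts.}
For $\theta>0$, let $\cN_k(\theta)$ be the number of eigenvalues of $G_k$ that are at least $\theta$. By \eqref{eq:loo}, deleting an observation lowers this count by $0$ or $1$. Together with the Efron--Stein inequality, this gives
\begin{equation}\label{eq:count}
|\cN_k(\theta)-\cN_{k'}(\theta)|\le|k-k'|,\qquad\operatorname{Var}\cN_k(\theta)\le k .
\end{equation}
Fix $M\ge1$ and $\epsilon>0$, and let $\theta$ be any deterministic sequence. We claim that
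\begin{equation}\label{eq:claim}
\PP(J_k\le M,\ \bar\gamma_k\ge\theta)\ge\epsilon\quad\Longrightarrow\quad
\PP\Big(\bar\gamma_{k'}\ge\frac\theta{20M}\text{ whenever }0\le k-k'\le\frac k{10M}\Big)\to1 .
\end{equation}
On the event on the left, the Paley--Zygmund inequality for the eigenvalues gives $\cN_k(\theta/2)\ge k/(4M)$. By the variance bound, $\cN_k(\theta/2)\ge k/(5M)$ then holds with probability tending to one. In that case $\cN_{k'}(\theta/2)\ge k/(10M)$, which proves \eqref{eq:claim}.

\medskip\noindent\textit{Step 3. Stability.}
Let $\theta_k$ be the smallest median of $\bar\gamma_k$. Choose $M_0$ such that $\PP(J_k>M_0)\le1/4$ throughout the window for large $n$. Applying \eqref{eq:claim} with $\theta=\theta_k$ shows that $\theta_k/\bar\gamma_k=O_p(1)$, and that $\theta_{k'}\ge\theta_k/(20M_0)$ whenever $0\le k-k'\le k/(10M_0)$. A bounded number of such steps covers the window. Since $k\theta_k$ is nondecreasing, $\theta_k\asymp\theta_n$ throughout.

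Next, given $\epsilon$, choose $M$ with $\PP(J_k>M)\le\epsilon$. If $\PP(\bar\gamma_k\ge21M\theta_k)\ge2\epsilon$ along a subsequence, then \eqref{eq:claim} contradicts the definition of the median. Therefore $\bar\gamma_k\asymp_p\theta_n$. Finally,
\[
\sum_i\gamma_{k,i}^2\le\tr G_k^2=kJ_k\bar\gamma_k^2=O_p(n\theta_n^2).
\]
The design is stable with $\lambda_n=1/\theta_n$.

\medskip\noindent\textit{Step 4. Flatness.}
Equivalence with the oracle implies the root-$n$ rate, so $J_k=O_p(1)$. By conditional normality, it also implies
\[
k\,\Big\|\frac{G_kd}{d^\top G_kd}-\frac d{\|d\|^2}\Big\|^2\to_p0 .
\]
By (P3), $d^\top G_kd/\tr G_k\to_p1$ and $\|d\|^2/k\to_p1$. Hence $\|(G_k/\bar\gamma_k-I)d\|^2=o_p(n)$, and (P4) gives
\begin{equation}\label{eq:flat}
\|G_k/\bar\gamma_k-I\|_F^2=o_p(n).
\end{equation}
Fix $\epsilon\in(0,1)$. By \eqref{eq:flat} at $k=n$ and the definition of $\theta_n$, each of the events $\cN_n((1-\epsilon)\theta_n)\ge0.9n$ and $\cN_n((1+\epsilon)\theta_n)\le0.1n$ has probability at least $1/2-o(1)$. By \eqref{eq:count}, the same events with $0.8n$ and $0.2n$ have probability tending to one. Then $G_k$ has at least $0.4n$ eigenvalues within a factor $1\pm\epsilon$ of $\theta_n$. Comparing with \eqref{eq:flat} shows that $\bar\gamma_k/\theta_n\to_p1$. Thus $\sum_i(\gamma_{k,i}/\theta_n-1)^2\le\|G_k/\theta_n-I\|_F^2=o_p(n)$.
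\end{proof}

\section{Deferred proofs from Section~\ref{sec:models}}
\subsection{Proof of Corollary~\ref{cor:factor}}
\begin{proof}
Fix $0<t<\kappa$ and let $k=\lfloor tn\rfloor$. Let $P_i$ project onto the orthogonal complement of the columns of $\Lambda$ and the vectors $x_j$, $j\in[k]\setminus\{i\}$. It is independent of $\eta_i$ and has rank $\ell=p-k+o(n)$. By \eqref{eq:dist},
\[
p\gamma_{k,i}\le\xi_i:=p/\|P_i\eta_i\|^2,
\]
with equality when $\Lambda=0$. By (P3), $\xi_i\to_p\psi(t)$. Rudelson and Vershynin (2015, Theorem 1.1) show that a rank-$\ell$ orthogonal projection of a vector with independent coordinates of bounded density has density at most $C^\ell$ on its range. Hence $\PP(\|P_i\eta_i\|\le\epsilon\sqrt\ell\mid P_i)\le(C\epsilon)^\ell$. Each fixed moment of $\xi_i$ is therefore bounded for large $n$, and $\E\{\xi_i-\psi(t)\}^2\to0$. This proves the profile when $\Lambda=0$.

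Let $G^0$ be the inverse Gram matrix of $\eta_1,\dots,\eta_k$. The case just proved and Lemma~\ref{lem:transfer} give $p\tr G^0=k\psi(t)+o_p(n)$ and $p\|G^0\|_F=O_p(\sqrt n)$. The difference $G_k-G^0$ has rank at most $2r$. Compressing to its kernel gives $\tr G_k\ge\tr G^0-\sqrt{2r}\,\|G^0\|_F$. So the numbers $b_i=\xi_i-p\gamma_{k,i}\in[0,\xi_i]$ have sum $o_p(n)$. Then $\sum b_i^2\le(\sum b_i)^{1/2}(\sum\xi_i^3)^{1/2}=o_p(n)$, which proves the profile in general.

If $m=\theta^\top f$, take $\beta=\Lambda(\Lambda^\top\Lambda)^{-1}\theta$. Then $m-\beta^\top x=-\beta^\top\eta$, so $\cE(m)\le(C+p/n)\|\beta\|^2=o(n^{-1/2})$. The same bound holds for $g$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:gauss}}
\begin{proof}
We use two bounds. First, by eigenvalue interlacing and \eqref{eq:dist}, $1/\gamma_{k,i}$ stochastically dominates $Q_k=\sum_{j>k}\mu_j\zeta_j^2$, where the $\zeta_j$ are independent standard normal. Second, for fixed $\epsilon\in(0,1)$, Proposition~\ref{prop:trace} with the top $\lfloor\epsilon k\rfloor$ eigenvectors and Chebyshev's inequality give
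\begin{equation}\label{eq:low}
T_{\lfloor\epsilon k\rfloor}\,\bar\gamma_k\ge(1-\epsilon)^2-o_p(1).
\end{equation}

\noindent\textit{Sufficiency.}
If $T_n/T_{2n}$ is bounded, then $\mu_{k+1}\le2T_{\lfloor k/2\rfloor}/k\le CT_k/k$. The Chernoff bound gives
\[
\PP\{Q_k\le(1-\epsilon)T_k\}\le\exp\{-\epsilon^2T_k/(4\mu_{k+1})\}\le e^{-c\epsilon^2k}.
\]
By a union bound,
\begin{equation}\label{eq:up}
\max_{i\le k}T_k\gamma_{k,i}\le1+o_p(1).
\end{equation}
With \eqref{eq:low}, this gives $q$-stability for every $q$. If $T_n/T_{2n}\to1$, then $T_{\lfloor\epsilon k\rfloor}/T_k\to1$ for each $\epsilon$. So $T_k\bar\gamma_k\ge1-o_p(1)$, which with \eqref{eq:up} gives flatness.

\medskip\noindent\textit{Necessity.}
Suppose the design is stable. As the distribution is fixed, both $\lambda_n\bar\gamma_k$ and $\lambda_k\bar\gamma_k$ are $\asymp_p1$ for $|k-n|\le\delta n$. Iterating, $\lambda_{ln}\asymp\lambda_n$ for each fixed positive integer $l$. Under flatness, the same argument gives $\lambda_{ln}/\lambda_n\to1$.

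The Paley--Zygmund inequality and exchangeability show that $\PP(\lambda_n\gamma_{n,1}\ge c)\ge c$. Applying (P4) to $Q_n$ yields $T_n\le C\lambda_n$. Next, \eqref{eq:low} with $k=4n$ and $\epsilon=1/2$ yields $\lambda_{4n}\le CT_{2n}$. Hence $T_n\le CT_{2n}$.

If the design is flat, \eqref{eq:up} now applies and gives $T_n\le\{1+o(1)\}\lambda_n$. From \eqref{eq:low} with $k=2ln$ and $\epsilon=1/l$, we get $\lambda_{2ln}\le\{(1-1/l)^{-2}+o(1)\}T_{2n}$. Letting $l\to\infty$ shows that $T_n/T_{2n}\to1$.
\end{proof}

\subsection{Proof of Corollary~\ref{cor:sob}}
\begin{proof}
Put $s=\nu+D/2$, $h=n^{-1/D_0}$ and $\lambda_n=h^{2\nu}$, and let $n/2\le k\le2n$. The $z_i$ are almost surely distinct, so Assumption~\ref{as:rank} holds. By \eqref{eq:min}, equivalent norms change $\gamma_{k,i}$ and $\cE$ only by constant factors. We may therefore check the hypotheses of Theorem~\ref{thm:ci} with $\mathcal H=H^s(\R^D)$.

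\medskip\noindent\textit{Step 1. Moments.}
By \eqref{eq:min}, $\gamma_{k,1}\le\|F\|_{H^s}^2$ for any $F$ that equals $1$ at $z_1$ and $0$ at the other points. Shrinking a function's spatial scale by a factor $t\le1$ multiplies its squared norm by at most $t^{-2\nu}$. Fix a smooth $\chi$ supported in the open unit ball with $\chi(0)=1$, and put $w_j=(z_j-z_1)/h$. Then $\PP(|w_j|\le t\mid z_1)\le Ct^{D_0}/n$ for $j\ge2$ and $t\le1$.

If $\nu\le1$, center $\chi$ at $z_1$ with radius $h\min(1,\min_{j\ge2}|w_j|)$. This gives $\lambda_n\gamma_{k,1}\le C\max(1,\max_{j\ge2}|w_j|^{-2\nu})$. If $\nu>1$, use
\[
F(z_1+hw)=\chi(w)\prod_{j\ge2:\,|w_j|<1}\Big(1-\frac{\langle w,w_j\rangle}{|w_j|^2}\Big).
\]
On the unit ball, each factor has $C^{\lceil s\rceil}$ norm at most $C/|w_j|$, and this norm is submultiplicative up to a constant. Hence $\lambda_n\gamma_{k,1}\le C\prod_{j\ge2:|w_j|<1}C|w_j|^{-2}$. By conditional independence, the $q$th moment of this product is at most $C(1+C/n)^k$ when $2q<D_0$. In both cases, $\E(\lambda_n\gamma_{k,1})^q=O(1)$ for $q<D_0/(2\nu_1)$.

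\medskip\noindent\textit{Step 2. The trace.}
For $\|F\|_{H^s}\le1$, let $F_0$ retain the frequencies of $F$ up to $1/h$, and put $l=\lfloor\nu\rfloor+1$. The Cauchy--Schwarz inequality in the Fourier domain gives $\|F-F_0\|_\infty\le Ch^\nu$ and $\|\nabla^lF_0\|_\infty\le Ch^{\nu-l}$. Take a minimal cover of $\mathcal Z$ by balls of radius $C_1h$. Let $V$ be spanned by the representers of the maps $F\mapsto\partial^\alpha F_0(z_0)$, over the centers $z_0$ and $|\alpha|<l$. For large $C_1$, $\dim V\le n/4$. If $F\perp V$, Taylor's theorem gives $|F|\le Ch^\nu$ on $\mathcal Z$. Thus $\dist(x_i,V)^2\le C\lambda_n$, and Proposition~\ref{prop:trace} gives $\lambda_n\bar\gamma_k\ge c$. The design is $q$-stable for $2\le q<D_0/(2\nu_1)$.

\medskip\noindent\textit{Step 3. Approximation.}
We may assume $a,b<\nu+D_0/2$, because a larger exponent can be lowered to one that still exceeds $\max(\nu,D_0/2)$. Expand $m$ in compactly supported wavelets of high regularity (Meyer, 1992). The coefficients at level $j$ are $O(2^{-j(a+D/2)})$, and $O(2^{jD_0})$ wavelets at that level meet $\mathcal Z$. Keep only those that meet $\mathcal Z$ and have $2^{-j}\ge h$. The error on $\mathcal Z$ is $O(h^a)$, and the squared $H^s$ norm is at most
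\[
C\sum_{j\ge0:\,2^{-j}\ge h}2^{j(2\nu+D_0-2a)}\le Ch^{2a-2\nu-D_0}.
\]
Since $\lambda_n/n=h^{2\nu+D_0}$, we get $\cE(m)\le Cn^{-2a/D_0}$. Likewise, $\cE(g)\le Cn^{-2b/D_0}$. Now apply Theorem~\ref{thm:ci} with $q>2$ chosen so that $2\nu_1/D_0<1/q<2\min(a,b)/D_0$.
\end{proof}

\subsection{Proof of Proposition~\ref{prop:need}}
\begin{proof}
Choose $J\to\infty$, a $D$th power of an integer, with $J=o(n)$ and $\tr H=o_p(J)$. Partition $[0,1]^D$ into $J$ equal cubes $Q$. Let $\chi_Q$ be the rescaling to $Q$ of a fixed nonzero smooth function $\chi$ supported inside the unit cube. With independent random signs $\xi_Q$, put
\[
m=g=J^{-1/4}\sum_Q\xi_Q\chi_Q .
\]
These functions are bounded in $C^{D/4}$. By Chebyshev's inequality, $g^\top g=nJ^{-1/2}\{\int\chi^2+o_p(1)\}$.

The sample vectors $\chi_Q$ are orthogonal. So the ratios $s_Q=\chi_Q^\top H\chi_Q/\|\chi_Q\|^2\in[0,1]$, with $0/0=0$, satisfy $\sum_Qs_Q^2\le\tr H$. Also $\E\|\chi_Q\|^4\le C(n/J)^2$. Averaging over the signs,
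\[
\E_\xi\,g^\top Hg=J^{-1/2}\sum_Qs_Q\|\chi_Q\|^2\le J^{-1/2}(\tr H)^{1/2}\Big(\sum_Q\|\chi_Q\|^4\Big)^{1/2}=o_p(nJ^{-1/2}).
\]
The estimation error has numerator $d^\top(I-H)(g+\varepsilon)=g^\top(I-H)g+O_p(\sqrt n)$. With probability tending to one, this exceeds $cnJ^{-1/2}$ and the denominator lies in $(0,2n]$. So $\sqrt n$ times the error exceeds $c\sqrt{n/J}$, which tends to infinity. This holds on average over the signs, and hence for some deterministic sequence of signs.
\end{proof}

\end{document}
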